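# Recovering the initial tumor from finitely many late images: conditional Lipschitz stability under hyperbolic relaxation of the chemical potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the backward problem for the Cahn–Hilliard tumor growth model of Colli, Rocca and Sprekels, in which the chemical potential obeys a wave equation. For parabolic tumor models, the known stability estimates for the initial state are logarithmic. For the hyperbolic model we prove Lipschitz estimates, for regular and logarithmic potentials.

Suppose that the therapy, the initial velocity of the chemical potential and the initial nutrient are known. Let the other initial data be a priori bounded, separated from the pure phases, and known outside a compact subset of the domain. Then three $H^2$ images of the tumor and one image of the nutrient, taken at sufficiently close times near any $T>0$, determine the initial tumor with Lipschitz stability in $(H^1)^*$. Under a coercivity condition, which holds for constant positive proliferation, four images of the tumor alone suffice.

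If the initial chemical potential is known, the data are smoother and a sign condition holds, then the initial nutrient may be unknown too, and both fields are recovered in weaker norms. No support restriction is needed when the full final state is observed, or when the state is observed in a boundary layer for long enough. The constants come from compactness arguments and are not explicit.

## 1. Introduction

Let $\Omega\subset\mathbb R^3$ be a bounded domain with smooth boundary $\Gamma$, let $T>0$, and put $Q:=\Omega\times(0,T)$ and $\Sigma:=\Gamma\times(0,T)$. For positive constants $\alpha,\tau,\chi$, consider the state system

$$\alpha\partial_{tt}\mu+\partial_t\varphi-\Delta\mu=P(\varphi)(\sigma+\chi(1-\varphi)-\mu)-h(\varphi)u_1\quad\text{in }Q,\tag{1.1}$$
$$\tau\partial_t\varphi-\Delta\varphi+F'(\varphi)=\mu+\chi\sigma\quad\text{in }Q,\tag{1.2}$$
$$\partial_t\sigma-\Delta\sigma=-\chi\Delta\varphi-P(\varphi)(\sigma+\chi(1-\varphi)-\mu)+u_2\quad\text{in }Q,\tag{1.3}$$
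$$\partial_{\mathbf n}\mu=\partial_{\mathbf n}\varphi=\partial_{\mathbf n}\sigma=0\quad\text{on }\Sigma,\tag{1.4}$$
$$\mu(0)=\mu_0,\quad\partial_t\mu(0)=\mu_0',\quad\varphi(0)=\varphi_0,\quad\sigma(0)=\sigma_0\quad\text{in }\Omega.\tag{1.5}$$

We are concerned with the following inverse problem.

**(IP)** Given $u_1$, $u_2$ and $\mu_0'$, determine $\varphi_0$ from observations of the state at late times.

Here $\varphi$ is the tumor fraction, $\mu$ its chemical potential and $\sigma$ a nutrient. The function $P$ describes proliferation, $\chi$ measures chemotaxis, and $h$ confines the drug $u_1$ to the tumor. The source $u_2$ is a second therapy. The main examples of the double-well potential $F$ are
$$F_{\rm reg}(r)=\tfrac14(1-r^2)^2,\qquad F_{\log}(r)=(1+r)\ln(1+r)+(1-r)\ln(1-r)-k_1r^2 .$$

The inertial term $\alpha\partial_{tt}\mu$ was studied for the viscous Cahn–Hilliard equation in [9]. Colli, Rocca and Sprekels proved well-posedness of (1.1)–(1.5) in [6], treated its optimal control in [7], and examined the limit $\alpha\searrow0$ of a control problem in [8]. In these works the initial tumor is a datum. In practice, a tumor is seen only after it has grown for some time.

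The corresponding backward problem has been studied for parabolic models. Beretta, Cavaterra, Fornoni, Lorenzo and Rocca [4] treated a model of Allen–Cahn type. The work closest to ours is [1], on a Cahn–Hilliard–reaction–diffusion system with chemotaxis. It proves Hölder stability at positive times, logarithmic stability at the initial time, and Lipschitz stability on finite-dimensional sets of initial data. Parabolic smoothing is a real obstruction: for $\alpha=0$, even Hölder stability of the initial state fails in a linear case of (1.1)–(1.5) (Remark 6.2).

We show that every $\alpha>0$ removes this obstruction. For instance, take two solutions whose initial data lie in a fixed a priori class and differ only in $\varphi_0$, and only on a fixed compact subset of $\Omega$. Then, for all small $\varepsilon>0$,
$$\|\varphi_0-\tilde\varphi_0\|_{H^1(\Omega)^*}\le \frac{C}{\varepsilon^2}\sum_{j=0}^2\|(\varphi-\tilde\varphi)(T-j\varepsilon)\|_{H^2(\Omega)}+C\|(\sigma-\tilde\sigma)(T)\|_{L^2(\Omega)} .$$
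A reverse inequality holds too, so exactly three derivatives are lost. The class of initial data is infinite-dimensional, neither $T$ nor the data need be small, and $\mu$ is not measured. Both observed fields solve parabolic equations.

The mechanism is as follows. Diffusion erases the fine details of $\varphi_0$ almost at once. The sum $\alpha\partial_t\mu+\varphi$ hardly changes in that short time, so these details pass to $\partial_t\mu$ and travel on as a wave. The wave remains visible in the tumor, because $-\Delta\varphi\approx\mu$ at high frequencies. Two difficulties remain. Finitely many images miss the frequencies that resonate with the sampling step. Moreover, the low frequencies are governed by a coupled system with unknown coefficients that depend on space and time.

Several ideas come from other fields. The mechanism resembles photoacoustic tomography [15], and snapshots of free waves are studied in [5, 17]. Separating a wave from a diffusion modulo compact terms, backward uniqueness for such couplings, and Carleman estimates with a common weight are familiar in thermoelasticity [10, 11, 13, 14]. We also use Dirichlet quotients [3] and the compactness–uniqueness method [2].

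Section 2 contains the assumptions and results. Section 3 analyzes the difference of two solutions. Section 4 treats finitely many images, and Section 5 the observations that need no support restriction. Section 6 gives error bounds for a least squares problem and discusses the hypotheses.

## 2. General setting and main results

Put $H:=L^2(\Omega)$, $V:=H^1(\Omega)$ and $W:=\{v\in H^2(\Omega):\partial_{\mathbf n}v=0\}$. Let $A$ be the Neumann realization of $-\Delta$, with orthonormal eigenfunctions $e_k$ and eigenvalues $\lambda_k$, and let $B:=A+1$. For $s\in\mathbb R$, let $V_s$ be the space of the scale generated by $B$, with norm $|v|_s:=\|B^{s/2}v\|_H$. Thus $V_{-1}=V^*$, $V_0=H$, $V_1=V$, $V_2=W$ and $V_3=W\cap H^3(\Omega)$.

The spaces $V_2$ and $V_3$ are algebras. Interpolation, duality and the Sobolev embeddings give the continuous products
$$\begin{gathered}V_2\cdot V_s\subset V_s\ \ (|s|\le2),\qquad V_3\cdot V_{\pm3}\subset V_{\pm3},\qquad W^{1,4}(\Omega)\cdot V_{\pm1}\subset V_{\pm1},\\ V_1\cdot V_0\subset V_{-1},\qquad V_s\cdot V_{-s}\subset V_{-2}\ \ (s=0,1).\end{gathered}\tag{2.1}$$

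We make the assumptions of [7, Thm. 2.3], with one more derivative on $F$.

**(A1)** $\alpha,\tau,\chi>0$.

**(A2)** $F=F_1+F_2$, where $F_2\in C^4(\mathbb R)$ has a Lipschitz derivative, and $F_1:\mathbb R\to[0,+\infty]$ is convex and lower semicontinuous with $F_1(0)=0$. For some $-\infty\le r_-<0<r_+\le+\infty$, we have $F_1\in C^4(r_-,r_+)$ and $F_1'(r)\to\pm\infty$ as $r\to r_\pm$.

**(A3)** $P,h\in C^2(\mathbb R)$ are nonnegative and bounded, with bounded first and second derivatives.

**(A4)** $u_1\in L^\infty(Q)\cap L^2(0,T;V)$, $u_2\in L^\infty(0,T;H)$ and $\mu_0'\in V$ are fixed.

Fix $M>0$ and a compact interval $I\subset(r_-,r_+)$. The a priori class is
$$\mathcal D:=\{(\mu_0,\varphi_0,\sigma_0):\ |\mu_0|_2+|\varphi_0|_2+\|\sigma_0\|_{V\cap L^\infty(\Omega)}\le M,\ \ \varphi_0(\overline\Omega)\subset I\}.$$
Constants $C$ may depend on $\Omega$, $T$, $M$, $I$ and the data in (A1)–(A4), but not on the element of $\mathcal D$.

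**Theorem 2.1.** *For every initial state in $\mathcal D$, the system (1.1)–(1.5) has a unique solution in the sense of [7, Def. 2.1]. Uniformly over $\mathcal D$, the function $\varphi$ takes its values in a compact subset of $(r_-,r_+)$, and the solution is bounded in the following spaces:*
$$\begin{gathered}\mu\in W^{1,\infty}(0,T;H)\cap L^\infty(0,T;W),\qquad \sigma\in H^1(0,T;H)\cap L^\infty(0,T;V)\cap L^\infty(Q),\\ \varphi\in W^{1,\infty}(0,T;H)\cap H^1(0,T;V)\cap L^\infty(0,T;W),\end{gathered}\tag{2.2}$$
$$\partial_t\varphi\in H^1(\tfrac T2,T;H)\cap L^\infty(\tfrac T2,T;V),\qquad \varphi\in L^\infty(\tfrac T2,T;V_3).\tag{2.3}$$

*Proof.* Except for (2.3), this is [7, Thms. 2.2 and 2.3], and we only check the uniformity. The energy estimates in the proof of [6, Thm. 2.2] involve the initial state only through $M$ and $I$. They bound $\mu$ in $L^\infty(0,T;V)$ and give (2.2), apart from the bounds for $\mu$ in $L^\infty(0,T;W)$ and for $\sigma$ in $L^\infty(Q)$.

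Hence $\alpha\partial_{tt}\mu+A\mu$ is bounded in $L^2(0,T;V)$, and $\partial_t\sigma+A\sigma$ in $L^\infty(0,T;H)$. Linear theory gives the two missing bounds. Comparison with constants in (1.2) then gives the separation.

Finally,
$$(\tau\partial_t+A)\partial_t\varphi=\partial_t\mu+\chi\partial_t\sigma-F''(\varphi)\partial_t\varphi\tag{2.4}$$
is bounded in $L^2(0,T;H)$. Parabolic smoothing gives the first part of (2.3), and (1.2) gives the second. ∎

We compare two solutions $(\mu,\varphi,\sigma)$ and $(\tilde\mu,\tilde\varphi,\tilde\sigma)$ with initial states in $\mathcal D$. Their difference is denoted by $(\eta,\psi,\xi)$, and its initial value by $(\eta_0,\psi_0,\xi_0)$. We consider two scenarios, each with its own distance $E$ between the initial states.

*Scenario 1: unknown tumor and chemical potential.* We set
$$E:=|\eta_0|_0+|\psi_0|_{-1}$$
and assume that $|\xi_0|_{-2}\le ME$. This holds if $\sigma_0$ is known. For large $M$, it also holds if $\sigma_0$ is a given affine function of $\mu_0$ and $\varphi_0$ with constant coefficients.

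*Scenario 2: unknown tumor and nutrient.* We set
$$E:=|\psi_0|_{-2}+|\xi_0|_{-4}$$
and assume that $\eta_0=0$. We also require $|\varphi_0|_4+|\sigma_0|_2\le M$ for both initial states, $P\in C^3(\mathbb R)$, $u_1\in L^\infty(0,T;W^{1,4}(\Omega))$, and
$$\chi+(1-\tau)P(r)>0\quad\text{for all }r\in I.\tag{2.5}$$
Condition (2.5) is automatic when $\tau\le1$.

**Theorem 2.2 (finitely many images).** *Assume (A1)–(A4), and let $K\subset\Omega$ be compact. There are $\varepsilon_0\in(0,T/6]$ and $C>0$, also depending on $K$, with the following property. Let two solutions fall under Scenario 1 or 2, let their initial states agree outside $K$, and let $0<\varepsilon\le\varepsilon_0$. Then*
$$E\le C\varepsilon^{-2}\sum_{j=0}^2|\psi(T-j\varepsilon)|_2+C|\xi(T)|_0.\tag{2.6}$$
*Suppose in addition that one of the two solutions satisfies*
$$\chi\int_\Omega|\nabla v|^2+(1+\chi)\int_\Omega\big(P(\varphi)-\alpha\chi\,\partial_tP(\varphi)\big)(T)\,v^2\ge \frac1M\int_\Omega v^2\quad\text{for all }v\in V.\tag{2.7}$$
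*Then*
$$E\le C\varepsilon^{-3}\sum_{j=0}^3|\psi(T-j\varepsilon)|_2.\tag{2.8}$$
*Conversely, in Scenario 1 we have $|\psi(t)|_2+|\xi(t)|_0\le CE$ for all $t\in[T/2,T]$.*

Condition (2.7) involves only the observed field $\varphi$. If $P$ is a positive constant, it holds for all solutions once $M$ is large.

**Theorem 2.3 (no support restriction).** *Assume (A1)–(A4). Any two solutions that fall under Scenario 1 or 2 satisfy*
$$E\le C\big(|\eta(T)|_0+|\partial_t\eta(T)|_{-1}+|\psi(T)|_{-1}+|\xi(T)|_{-2}\big).\tag{2.9}$$
*Moreover, let $r>0$ and $\Omega_r:=\{x\in\Omega:\operatorname{dist}(x,\Gamma)<r\}$, and let $T_0>0$ satisfy $T-T_0>2\sqrt\alpha\operatorname{diam}\Omega$. Then, with $C$ also depending on $r$ and $T_0$,*
$$E\le C\|(\eta,\psi,\xi)\|_{L^2(\Omega_r\times(T_0,T))}.\tag{2.10}$$

## 3. The system for the difference of two solutions

For a function $g$, write $[g]:=\int_0^1g(\tilde\varphi+s\psi)\,ds$. Put
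$$p:=P(\varphi),\quad c_0:=[F''],\quad c_2:=\chi p-[P'](\tilde\sigma+\chi(1-\tilde\varphi)-\tilde\mu),\quad c_1:=-c_2-[h']u_1 .$$
With $\theta:=\alpha\partial_t\eta+\psi$, the difference solves
$$\alpha\partial_t\eta=\theta-\psi,\qquad \partial_t\theta+A\eta=p(\xi-\eta)+c_1\psi,\tag{3.1}$$
$$\tau\partial_t\psi+A\psi+c_0\psi=\eta+\chi\xi,\tag{3.2}$$
$$\partial_t\xi+A\xi=\chi A\psi-p(\xi-\eta)+c_2\psi.\tag{3.3}$$
Since $\mu_0'$ is the same for both solutions,
$$\theta(0)=\psi_0.\tag{3.4}$$
By Theorem 2.1, the coefficients lie in fixed balls of the following spaces:
$$\begin{gathered}p,c_0\in L^\infty(0,T;W)\cap W^{1,\infty}(0,T;H),\qquad c_1,c_2\in L^\infty(Q),\\ \partial_tp\in C^{1/2}([\tfrac T2,T];H)\cap L^\infty(\tfrac T2,T;V).\end{gathered}\tag{3.5}$$

### 3.1. The linear system

In this subsection, the coefficients are arbitrary elements of these balls. Write $Y:=(\eta,\theta)$ and $X:=(\eta,\theta,\psi,\xi)$. We use the spaces $\mathcal Y:=V_0\times V_{-1}$ and $\mathcal X:=\mathcal Y\times V_{-1}\times V_{-2}$, and set
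$$\|Y\|^2:=\alpha|\eta|_0^2+|\theta|_{-1}^2,\quad \|X\|^2:=\|Y\|^2+|\psi|_{-1}^2+|\xi|_{-2}^2,\quad D(X):=\tau^{-1}|\psi|_0^2+|\xi|_{-1}^2 .$$
A *solution on $[t_0,T]$* is a function $X\in C^0([t_0,T];\mathcal X)$ with $D(X)\in L^1(t_0,T)$ that satisfies (3.1)–(3.3) when tested with each $e_k$. A solution on $(0,T]$ is a solution on $[t_0,T]$ for every $t_0>0$.

Let $\Lambda:=(A/\alpha)^{1/2}$ and $S(t):=\sin(t\Lambda)/\Lambda$, which equals $t$ on constants. Let $\mathcal W(t)$ be the group of the free system $\alpha\partial_t\eta=\theta$, $\partial_t\theta+A\eta=0$. For bounded $t$, it is uniformly bounded on $V_s\times V_{s-1}$, and $S(t)$ is uniformly bounded from $V_s$ to $V_{s+1}$. By (3.1),
$$Y(t)=\mathcal W(t-t')Y(t')+\int_{t'}^t\mathcal W(t-s)f(s)\,ds,\qquad f:=\big(-\psi/\alpha,\ p(\xi-\eta)+c_1\psi\big).\tag{3.6}$$

**Lemma 3.1.** *Every solution on $[t_0,T]$ satisfies*
$$\sup_{[t_0,T]}\|X\|^2+\int_{t_0}^TD(X)\le C\|X(t_0)\|^2.\tag{3.7}$$
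*If it vanishes at one time, then it vanishes identically.*

*Proof.* On $\mathcal X$, the operator $\mathcal AX:=(-\theta/\alpha,B\eta,0,0)$ is skew-adjoint. The operator $\mathcal BX:=(0,0,B\psi/\tau,B\xi)$ is self-adjoint, with quadratic form $D$. By (2.1), the system has the form
$$\partial_tX+\mathcal AX+\mathcal BX=R,\qquad \|R\|^2\le C\big(\|X\|^2+D(X)\big).$$
The cross-diffusion term is included in $R$, since $|A\psi|_{-2}\le|\psi|_0$.

The two operators act on different components. Hence $Z:=e^{t\mathcal A}X$ solves $\partial_tZ+\mathcal BZ=\hat R$, with $\|\hat R\|=\|R\|$, $\|Z\|=\|X\|$ and $D(Z)=D(X)$. Testing with $Z$ and using Gronwall's lemma gives (3.7).

For $t>t_0$, the function $Z$ has maximal $L^2$ regularity. Where $Z\ne0$, the quotient $N:=D(Z)/\|Z\|^2$ therefore satisfies
$$N'=\frac{-2\|(\mathcal B-N)Z\|^2+2((\mathcal B-N)Z,\hat R)_{\mathcal X}}{\|Z\|^2}\le C(1+N),\qquad (\ln\|Z\|)'\ge-C(1+N).$$
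So if $Z(t')\neq0$ for some $t'>t_0$, then $N$ stays bounded and $\|Z\|$ cannot reach zero after $t'$. Together with (3.7) and continuity, this proves the second assertion. ∎

The next lemma describes how the wave shows in the tumor. Write
$$B\psi=v+\rho,\qquad v:=\eta-\tfrac\tau\alpha B^{-1}\theta,\tag{3.8}$$
which defines $\rho$.

**Lemma 3.2.** *Let $X$ be a solution on $[t_0,T]$, and let $t_1\in(t_0,T)$. Then, a.e. on $[t_1,T]$,*
$$\begin{gathered}|\partial_t\eta|_{-1}+|\partial_{tt}\eta|_{-2}+|\psi|_2+|\partial_t\psi|_1+|\partial_{tt}\psi|_{-1}\\ {}+|\xi|_{3/2}+|\partial_t\xi|_{-1/2}+|\rho|_{3/2}+|\partial_t\rho|_{-1/2}\le C\|X(t_0)\|,\end{gathered}\tag{3.9}$$
*where $C$ also depends on $t_1-t_0$. Moreover, $\psi\in C^0([t_1,T];V_2)$ and $\xi\in L^2(t_1,T;V_2)\cap H^1(t_1,T;V_0)$.*

*Proof.* We use two standard facts about $\kappa\partial_tz+Bz=g$ with $\kappa>0$. Both hold after an arbitrarily short initial interval is discarded.

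- If $g\in L^2(V_s)$, then $z\in L^2(V_{s+2})\cap H^1(V_s)\subset L^\infty(V_{s+1})$.
- If $g\in L^\infty(V_s)$, then $z\in L^\infty(V_{s'})$ for every $s'<s+2$.

Start from (3.7), and apply the first fact with $s=-1$ to (3.2) and then to (3.3). This gives $\psi,\xi\in L^2(V_1)\cap L^\infty(V_0)$. The second fact, applied in the same order, gives $\psi,\xi\in L^\infty(V_s)$ for all $s<2$.

From (3.1) and (3.2) we compute
$$\tau\partial_t\rho+B\rho=B\big(\chi\xi+(1-c_0)\psi\big)+\tfrac\tau\alpha\psi+\tfrac{\tau^2}\alpha B^{-1}\partial_t\theta.\tag{3.10}$$
The rough terms $B\eta$ and $\theta$ have canceled. Since $\partial_t\theta\in L^\infty(V_{-2})$, the right-hand side lies in $L^\infty(V_{s-2})$ for all $s<2$. This proves the bounds for $\rho$.

Since $v\in C^0(V_0)\cap W^{1,\infty}(V_{-1})$, the assertions on $\psi$ and $\partial_t\psi$ follow from (3.8). The rest follows from (3.1), (3.3) and the time derivative of (3.2). ∎

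**Lemma 3.3.** *Let $X_n$ be solutions on $(0,T]$, with coefficients depending on $n$, such that $X_n(t)$ is bounded in $\mathcal X$ for each $t>0$. Along a subsequence, $X_n(t)\rightharpoonup X(t)$ in $\mathcal X$ for all $t>0$, where $X$ is a solution for the weak-star limits of the coefficients.*

*If $X=0$, then, uniformly on $[t_1,T]$ for every $t_1>0$,*
$$|\eta_n|_{-1}+|\psi_n|_1+|\partial_t\psi_n|_{-1}+|\xi_n|_1+|\rho_n|_1+|\partial_t\rho_n|_{-1}+\|f_n\|\to0.\tag{3.11}$$

*Proof.* By (3.5), we may assume that the coefficients converge weakly star, and that $p_n$ converges in $C^0(\overline Q)\cap C^0([0,T];V)\cap C^1([T/2,T];H)$.

Apply Lemma 3.2, the Arzelà–Ascoli theorem and a diagonal argument. On every $[t_1,T]$, the functions $\psi_n,\xi_n,\rho_n$ then converge uniformly in $V_1$, while $\eta_n$ and $\theta_n$ converge uniformly in $V_{-1}$ and $V_{-2}$, respectively. This suffices to pass to the limit in all products. The limit $Y$ is continuous in $\mathcal Y$ by (3.6).

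If $X=0$, these convergences, together with (2.1), (3.2) and (3.10), give (3.11). ∎

### 3.2. The wave emitted at the initial time

We return to differences of solutions of the state system.

**Proposition 3.4.** *In either scenario, one can associate with each pair of solutions an element $Y^0\in H\times H$ such that*
$$E\le C\|Y^0\|,\qquad \|X(t)\|\le C_t\|Y^0\|\quad\text{for }t>0,\tag{3.12}$$
*and such that the following holds. Take a sequence of pairs with $E_n\neq0$, and rescale $X_n$ and $Y_n^0$ by a common factor so that $\|Y_n^0\|=1$. If $X_n(t)\rightharpoonup0$ for all $t>0$, then*
$$Y_n(T)-\mathcal W(T)Y_n^0\to0\quad\text{in }\mathcal Y.\tag{3.13}$$
*If, in addition, the initial states of each pair agree outside $K$, then*
$$(1-\zeta)Y_n^0\to0\quad\text{in }\mathcal Y\tag{3.14}$$
*for some $\zeta\in C_c^\infty(\Omega)$ that depends only on $K$.*

We call such a rescaled sequence *normalized*. Lemma 3.3 applies to it, by (3.12).

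*Proof in Scenario 1.* Take $Y^0:=Y(0)$, which equals $(\eta_0,\psi_0)$ by (3.4). The quantities $E$, $\|Y^0\|$ and $\|X(0)\|$ are equivalent, so (3.7) gives (3.12).

By (3.7), $f_n$ is bounded in $L^2(0,T;\mathcal Y)$. With (3.11), this shows that $f_n\to0$ in $L^1(0,T;\mathcal Y)$, and (3.6) gives (3.13). For (3.14), take $\zeta=1$ near $K$.

*Proof in Scenario 2.*

*Step 1: regularity of the coefficients.* Since $\sigma_0\in V_2$, equation (1.3) bounds $\sigma$ in $L^\infty(0,T;V_s)\cap W^{1,\infty}(0,T;V_{s-2})$ for all $s<2$. By (1.2), $\partial_t\varphi(0)$ is bounded in $V_2$. Hence (2.4) bounds $\partial_t\varphi$ in $L^\infty(0,T;V_s)$ for all $s<2$, and (1.2) bounds $\varphi$ in $L^\infty(0,T;V_3)$.

As $V_{7/4}\subset W^{1,4}(\Omega)$, it follows that $p$ is bounded in $L^\infty(0,T;V_3)$, and that $\partial_tp,c_1,c_2$ are bounded in $L^\infty(0,T;W^{1,4}(\Omega))$.

*Step 2: a change of variables.* Put $b:=B^{-1}\xi$ and $G:=|\psi|_{-1}+|b|_{-1}+|\eta|_{-1}$. Equations (3.2) and (3.3) become
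$$\tau\partial_t\psi+B\psi-\chi Bb=R_1,\qquad\partial_tb+Bb=R_2,\tag{3.15}$$
where
$$R_1=\eta+(1-c_0)\psi,\qquad R_2=b+B^{-1}(\chi A\psi-pBb+p\eta+c_2\psi).$$
By (2.1), $|R_1|_{-1}+|R_2|_{-1}\le CG$. Define
$$q:=\tau\psi+(\chi+p)b,\qquad\hat\eta:=\eta-\alpha^{-1}B^{-1}q,\qquad\hat\theta:=\theta+pb .$$
Then (3.1) and (3.15) give
$$\begin{aligned}\alpha\partial_t\hat\eta-\hat\theta&=B^{-1}\big(pBb-B(pb)-R_1-(\chi+p)R_2-b\,\partial_tp\big),\\ \partial_t\hat\theta+A\hat\eta&=-\alpha^{-1}AB^{-1}q-p\eta+c_1\psi+b\,\partial_tp+pR_2.\end{aligned}$$

The map $b\mapsto pBb-B(pb)$ is the adjoint of $z\mapsto-2\nabla p\cdot\nabla z-z\Delta p$. The latter is bounded from $V_2$ to $V_1$, so the former is bounded from $V_{-1}$ to $V_{-2}$. Hence $\hat Y:=(\hat\eta,\hat\theta)$ solves the free wave system with a source $\hat f$ such that $\|\hat f\|\le CG$.

*Step 3: proof of (3.12).* Take $Y^0:=\hat Y(0)$. At $t=0$, we have $\eta_0=0$ and (3.4), so
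$$q=-\alpha B\hat\eta,\qquad\hat\theta=\psi+pb,\qquad q-\tau\hat\theta=\big(\chi+(1-\tau)p\big)b .$$
By (2.5), the last factor has a reciprocal that is bounded in $V_2$. Therefore
$$E=|\psi_0|_{-2}+|b(0)|_{-2}\le C\|Y^0\|.$$

Now differentiate $\|\hat Y\|^2+\tau|\psi|_{-2}^2+(1+\chi^2)|b|_{-2}^2$, and use Young's inequality and Gronwall's lemma. This gives
$$\sup_{[0,T]}\big(\|\hat Y\|^2+|\psi|_{-2}^2+|b|_{-2}^2\big)+\int_0^TG^2\le C\|Y^0\|^2.\tag{3.16}$$
Thus $R_1,R_2$ are bounded in $L^2(0,T;V_{-1})$. Parabolic smoothing in (3.15), first for $b$ and then for $\psi$, gives $|b(t)|_0+|\psi(t)|_0\le C_t\|Y^0\|$. This completes (3.12).

*Step 4: the limits.* By (3.11) and (3.16), $\hat f_n\to0$ in $L^1(0,T;\mathcal Y)$. Also $\hat Y_n(T)-Y_n(T)\to0$ by (3.11). This proves (3.13), which implies $Y_n^0\rightharpoonup0$.

Choose $\zeta_1,\zeta\in C_c^\infty(\Omega)$ with $\zeta_1=1$ near $K$ and $\zeta=1$ near $\operatorname{supp}\zeta_1$. The kernel of $B^{-1}$ is smooth off the diagonal, so $(1-\zeta_1)b_n(0)$ is bounded in $V_2$.

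Thus each of $q_n(0)$ and $\hat\theta_n(0)$ is the sum of a term bounded in $V_2$ and a term that is bounded in $V_{-2}$ and supported in $\operatorname{supp}\zeta_1$. Using the kernel once more, we find that $(1-\zeta)Y_n^0$ is bounded in $V_2\times V_2$. Since it tends weakly to zero, (3.14) follows. ∎

## 4. The case of finitely many images

### 4.1. High frequencies

The operator $S(t)$ has small divisors at the frequencies $\pi k/t$. They are harmless on functions with compact support.

**Lemma 4.1.** *Let $K'\subset\Omega$ be compact, and put $d:=\frac12\sqrt\alpha\operatorname{dist}(K',\Gamma)$. There is a constant $C$ such that*
$$|z|_s\le C|S(t)z|_{s+1}$$
*for $s\in\{-1,0\}$, $t\in[d/2,d]$, and all $z\in H$ supported in $K'$.*

*Proof.* By finite speed of propagation, $S(t)z$ has compact support in $\Omega$ and coincides with the corresponding wave in $\mathbb R^3$. Its Fourier transform is $\sqrt\alpha\,|y|^{-1}\sin(a|y|)\hat z(y)$, where $a:=t/\sqrt\alpha$.

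Put $g:=(1+|y|^2)^{s/2}\hat z$ and $g_a:=\sin(a|y|)g$. In this proof, $\|\cdot\|$ is the norm of $L^2(\mathbb R^3)$. We have $|z|_s\le C\|g\|$ and $\|g_a\|\le C|S(t)z|_{s+1}$. Since the support is fixed, $\|x_jz\|_{H^s(\mathbb R^3)}\le C\|z\|_{H^s(\mathbb R^3)}$, and hence $\|\nabla g\|\le C\|g\|$.

Multiply the identity
$$\operatorname{div}\Big(\sin(2a|y|)\frac y{|y|}\Big)=2a\big(1-2\sin^2(a|y|)\big)+\frac{2\sin(2a|y|)}{|y|}$$
by $|g|^2$, and integrate by parts. Hardy's inequality gives
$$2a\big(\|g\|^2-2\|g_a\|^2\big)\le4\|g_a\|\big(\|g/|y|\|+\|\nabla g\|\big)\le12\|g_a\|\,\|\nabla g\| .$$
Since $\|g_a\|\le\|g\|$, we conclude that $\|g\|\le C\|g_a\|$. ∎

**Lemma 4.2.** *There is no normalized sequence, formed from initial states that agree outside $K$, such that $X_n(t)\rightharpoonup0$ for all $t>0$ and*
$$|\psi_n(T)|_2+|\psi_n(T-\varepsilon_n)|_2=o(\varepsilon_n)\quad\text{for some }\varepsilon_n\to0^+.\tag{4.1}$$

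*Proof.* Suppose there is one. We omit the index $n$.

Along the free wave with value $Y(T)$ at time $T$, the function $v$ of (3.8) takes at time $T+s$ the value
$$\cos(s\Lambda)v(T)+S(s)v_1,\qquad v_1:=\tfrac1\alpha\theta(T)+\tfrac\tau\alpha B^{-1}A\eta(T).$$
By (3.6) and (3.11), the true value $v(T-\varepsilon)$ differs from the free one by $o(\varepsilon)$ in $H$. Using (3.8) and (4.1), we obtain
$$S(\varepsilon)v_1=z+o(\varepsilon)\ \text{ in }H,\qquad z:=\rho(T-\varepsilon)-\cos(\varepsilon\Lambda)\rho(T).\tag{4.2}$$
Since $1-\cos x\le|x|$, (3.11) yields
$$|z|_1+\varepsilon^{-1}|z|_{-1}\le C\sup_{[T/2,T]}\big(|\rho|_1+|\partial_t\rho|_{-1}\big)\to0.\tag{4.3}$$

We now pass from the step $\varepsilon$ to a step of fixed size. Take $d$ from Lemma 4.1 with $K':=\operatorname{supp}\zeta$, and put $J:=\lfloor d/\varepsilon\rfloor$. Then $J\varepsilon\in[d/2,d]$ for large $n$, and
$$S(J\varepsilon)=U(\Lambda)S(\varepsilon),\qquad U(\omega):=\frac{\sin(J\varepsilon\omega)}{\sin(\varepsilon\omega)},$$
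where $U$ is extended by continuity.

We always have $|U|\le J\le d/\varepsilon$. If $\varepsilon\omega\le\pi/2$, then also $|U(\omega)|\le\pi/(2\varepsilon\omega)$. If $\varepsilon\omega>\pi/2$, then $|U(\omega)|\le2d\omega/\pi$. Therefore
$$|U(\omega)|\le C\Big(\frac1{\varepsilon(1+\omega)}+\omega\Big)\quad\text{for all }\omega\ge0.$$
Apply $U(\Lambda)$ to (4.2). Use the last bound and (4.3) for $z$, and $|U|\le d/\varepsilon$ for the remainder. This gives $S(J\varepsilon)v_1\to0$ in $H$.

Since $\theta(T)\rightharpoonup0$ in $V_{-1}$, we also have
$$\eta(T)=B\psi(T)-\rho(T)+\tfrac\tau\alpha B^{-1}\theta(T)\to0\quad\text{in }H.$$
Together, these limits show that $S(J\varepsilon)Y(T)\to0$ in $V_1\times V_0$, where $S$ acts on each component.

As $S$ commutes with $\mathcal W$, (3.13) and (3.14) give $S(J\varepsilon)(\zeta Y^0)\to0$ in $V_1\times V_0$. By Lemma 4.1, $\zeta Y^0\to0$ in $\mathcal Y$. With (3.14), this contradicts $\|Y^0\|=1$. ∎

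### 4.2. Low frequencies

**Lemma 4.3.** *Let $X_n$ converge to $X$ as in Lemma 3.3, let $\varepsilon_n\to0^+$, and let $m\in\{2,3\}$. Assume that*
$$|\psi_n(T-j\varepsilon_n)|_2=o(\varepsilon_n^m)\quad\text{for }j=0,\dots,m.\tag{4.4}$$
*If $m=2$, assume also that $\xi_n(T)\to0$ in $H$. If $m=3$, assume that (2.7) holds with $p_n$ in place of $P(\varphi)$. Then $X=0$.*

*Proof.* We omit the index $n$ in the first two steps. All estimates are uniform in $n$ and on the interval $[T-m\varepsilon,T]$.

*Step 1: a Taylor expansion.* By (3.9), (4.4) and interpolation,
$$|\partial_t\psi|_{-1}+|\psi|_1=O(\varepsilon),\qquad|\psi|_{-1}=O(\varepsilon^2),\qquad|\psi|_0=O(\varepsilon^{3/2}).\tag{4.5}$$
Put $w:=\xi-\eta$ and $w^{(i)}:=\xi^{(i)}-\eta^{(i)}$, where
$$\begin{gathered}\eta^{(0)}:=\eta(T),\qquad\eta^{(1)}:=\partial_t\eta(T),\qquad\alpha\eta^{(2)}:=-A\eta^{(0)}+p(T)w^{(0)},\\ \xi^{(0)}:=\xi(T),\qquad\xi^{(1)}:=-A\xi^{(0)}-p(T)w^{(0)},\\ \xi^{(2)}:=-A\xi^{(1)}-p(T)w^{(1)}-\partial_tp(T)w^{(0)}.\end{gathered}\tag{4.6}$$
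The terms with index 1 are bounded in $V_{-1}$, and those with index 2 in $V_{-3}$.

By (2.1), (3.5) and (3.9), the functions $w$ and $pw$ are Lipschitz in $V_{-1}$, and $\xi$ is $\frac14$-Hölder in $V_1$. Hence (3.3) and (4.5) give $\partial_t\xi=\xi^{(1)}+O(\varepsilon^{1/4})$ in $V_{-1}$. Also $\partial_t\eta=\eta^{(1)}+O(\varepsilon)$ in $V_{-2}$. Using (2.1) and (3.5) again, we find
$$\partial_t(pw)=p(T)w^{(1)}+\partial_tp(T)w^{(0)}+O(\varepsilon^{1/4})\quad\text{in }V_{-2}.$$
Inserting these expansions and (4.5) into (3.1) and (3.3), we obtain, in $V_{-3}$,
$$\partial_{tt}\eta=\eta^{(2)}+O(\varepsilon),\qquad\partial_t\xi(T+s)=\xi^{(1)}+s\xi^{(2)}+O(\varepsilon^{5/4}).$$

Put $g^{(i)}:=\eta^{(i)}+\chi\xi^{(i)}$ and $\Pi(s):=g^{(0)}+sg^{(1)}+\frac12s^2g^{(2)}$. Equation (3.2) becomes
$$\tau\partial_t\psi(T+s)=\Pi(s)-\big((A+c_0)\psi\big)(T+s)+O(\varepsilon^{9/4})\quad\text{in }V_{-3}.\tag{4.7}$$

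*Step 2: the coefficients of $\Pi$ tend to zero.* Integrate (4.7) between consecutive observation times. By (4.4) and (4.5),
$$\int_{-(j+1)\varepsilon}^{-j\varepsilon}\Pi(s)\,ds=o(\varepsilon^m)+O(\varepsilon^3)\quad\text{in }V_{-3},\qquad j=0,\dots,m-1.\tag{4.8}$$
For $m=2$, this implies $g^{(0)},g^{(1)}\to0$, because $g^{(2)}$ is bounded.

Let $m=3$. A quadratic polynomial is determined by its integrals over three adjacent intervals. So (4.8) and scaling give $\Pi=O(\varepsilon^2)$ on $[-3\varepsilon,0]$. By (4.7) and (4.4), $|\psi|_{-3}=O(\varepsilon^3)$.

Interpolation with (4.5) gives $|\psi|_{-2}=O(\varepsilon^{5/2})$, and thus $|(A+c_0)\psi|_{-4}=o(\varepsilon^2)$. The integrals in (4.8) are therefore $o(\varepsilon^3)$ in $V_{-4}$. Hence $g^{(0)},g^{(1)},g^{(2)}\to0$ in $V_{-4}$.

*Step 3: the limit.* Recall that $p_n(T)$ converges in $V$ and $\partial_tp_n(T)$ in $H$. When tested with $e_k$, each quantity in (4.6) therefore converges to the same quantity formed with $X$ and the limit coefficients. For the limit, which we consider from now on,
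$$\psi(T)=0,\qquad\eta^{(i)}=-\chi\xi^{(i)}\quad\text{for }i\le m-1 .$$

If $m=2$, then $\xi^{(0)}=0$. We deduce in turn that $\eta^{(0)}$, $\xi^{(1)}$ and $\eta^{(1)}$ vanish.

If $m=3$, put $L:=A+(1+\chi)p(T)$. Then $\xi^{(1)}=-L\xi^{(0)}$, and the relation $g^{(2)}=0$ reads
$$\alpha\chi L\xi^{(1)}=\chi A\xi^{(0)}+(1+\chi)(p-\alpha\chi\partial_tp)(T)\,\xi^{(0)} .$$
Since $\xi^{(0)}\in V_1$, the right-hand side lies in $V_{-1}$. So does $p(T)\xi^{(1)}$, and hence $\xi^{(1)}\in V_1$. Testing with $\xi^{(0)}$ gives
$$\alpha\chi|\xi^{(1)}|_0^2+\chi\int_\Omega|\nabla\xi^{(0)}|^2+(1+\chi)\int_\Omega(p-\alpha\chi\partial_tp)(T)\,|\xi^{(0)}|^2=0 .$$
Condition (2.7) passes to the limit, so $\xi^{(0)}=\xi^{(1)}=0$, and then $\eta^{(0)}=\eta^{(1)}=0$.

In both cases $X(T)=0$, and Lemma 3.1 gives $X=0$. ∎

### 4.3. Proof of Theorem 2.2

Suppose that no $\varepsilon_0$ and $C$ exist for (2.6), or for (2.8). Then, for every large $n$, there are $\varepsilon_n\le1/n$ and a pair that violates the estimate with $C=n$. We may assume that all pairs fall under the same scenario. In the case of (2.8), we label the solutions so that $\varphi$ satisfies (2.7).

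Normalize the sequence. By (3.12), the hypotheses of Lemma 4.3 hold along a subsequence, with $m=2$ or $m=3$, respectively. Its limit is therefore zero. Since (4.4) implies (4.1), this contradicts Lemma 4.2.

The converse estimate follows from Lemma 3.2, because $\|X(0)\|\le CE$ in Scenario 1. ∎

## 5. The case of unrestricted supports

We now prove Theorem 2.3. If (2.9) fails, there is a normalized sequence with $X_n(T)\to0$ in $\mathcal X$. By Lemma 3.1, its limit in Lemma 3.3 is zero. Then (3.13) gives $Y_n^0\to0$, which is impossible.

For (2.10), put $\Box:=\alpha\partial_{tt}-\Delta$ and $t_*:=(T_0+T)/2$. We use two classical tools.

*Huygens' principle.* Let $z\in C^0([T_0,T];L^2(\mathbb R^3))\cap C^1([T_0,T];H^{-1}(\mathbb R^3))$ have its spatial support in a fixed compact subset of $\Omega$. Since $t_*-T_0>\sqrt\alpha\operatorname{diam}\Omega$, the free wave issued from the Cauchy data of $z$ at $T_0$ has left $\Omega$ by time $t_*$. On $\Omega\times[t_*,T]$, the function $z$ thus equals the Duhamel integral of $\Box z$ in $\mathbb R^3$, started at $T_0$.

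*Carleman estimates* (see [10], [12, Ch. 3] and [16]). Let $0<\beta<1/\alpha$ and $\Phi:=|x-x_0|^2-\beta(t-t_*)^2$. Let $O\subset\mathbb R^4$ be bounded and open, with $\Phi>0$ on $\overline O$. Fix $\ell$ sufficiently large, and put $\|z\|_\gamma:=\|\exp(\gamma e^{\ell\Phi})z\|_{L^2(O)}$. Then, for all large $\gamma$, all $z\in C_c^\infty(O)$ and $\kappa\in\{1,\tau\}$,
$$\gamma^3\|z\|_\gamma^2\le C\|\Box z\|_\gamma^2,\tag{5.1}$$
$$\gamma^{-1}\big(\|\partial_tz\|_\gamma^2+\|\Delta z\|_\gamma^2\big)+\gamma^3\|z\|_\gamma^2\le C\|\kappa\partial_tz-\Delta z\|_\gamma^2.\tag{5.2}$$
By mollification, both extend to compactly supported $z\in L^2(O)$ for which the right-hand side is finite.

Suppose that (2.10) fails. Then there is a normalized sequence with $(\eta_n,\psi_n,\xi_n)\to0$ in $L^2(\Omega_r\times(T_0,T))$. Let $X$ be its limit along a subsequence.

*Step 1: $X=0$.* The functions $\eta,\psi,\xi$ vanish in $\Omega_r\times(T_0,T)$, and we extend them by zero to $\mathbb R^3$. By Lemma 3.2, $\psi$ and $\xi$ belong to $L^2(H^2)\cap H^1(L^2)$ on $(T_0,T)$, and
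$$\Box\eta=-\partial_t\psi+p(\xi-\eta)+c_1\psi\in L^\infty(T_0,T;L^2(\mathbb R^3)).$$
Huygens' principle gives $(\eta,\partial_t\eta)(T)\in H^1\times L^2$. The energy estimate then gives $\eta\in H^1(\mathbb R^3\times(T_0,T))$.

Choose $x_0\in\Gamma$ and $\beta<1/\alpha$ with $\beta(T-t_*)^2>(\operatorname{diam}\Omega)^2$. Let $\vartheta$ be a smooth function of $\Phi$ that equals 0 for $\Phi\le r^2/4$ and 1 for $\Phi\ge r^2/2$. Then $(\bar\eta,\bar\psi,\bar\xi):=\vartheta(\eta,\psi,\xi)$ has compact support in $\{\Phi>0\}\cap(\Omega\times(T_0,T))$.

All commutators with $\vartheta$ are square integrable and supported where $\Phi\le r^2/2$. Put $a:=e^{\ell r^2/2}$ and $N_\gamma:=\|\bar\eta\|_\gamma^2+\|\bar\psi\|_\gamma^2+\|\bar\xi\|_\gamma^2$. Estimates (5.1) and (5.2) give
$$\gamma^3\big(\|\bar\eta\|_\gamma^2+\|\bar\xi\|_\gamma^2\big)\le C\big(\|\partial_t\bar\psi\|_\gamma^2+\|\Delta\bar\psi\|_\gamma^2+N_\gamma+e^{2\gamma a}\big),$$
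$$\gamma^{-1}\big(\|\partial_t\bar\psi\|_\gamma^2+\|\Delta\bar\psi\|_\gamma^2\big)+\gamma^3\|\bar\psi\|_\gamma^2\le C\big(N_\gamma+e^{2\gamma a}\big).$$
Hence $\gamma^3N_\gamma\le C\gamma(N_\gamma+e^{2\gamma a})$. Letting $\gamma\to\infty$, we find that $\eta,\psi,\xi$ vanish where $\Phi>r^2/2$.

Since $\Phi(\cdot,t_*)\ge r^2$ on $\Omega\setminus\Omega_r$, these functions vanish on all of $\Omega$ for $t$ near $t_*$. Lemma 3.1 gives $X=0$.

*Step 2: the contradiction.* Take $\zeta_0\in C_c^\infty(\Omega)$ equal to 1 near $\Omega\setminus\Omega_r$. Then
$$\Box(\zeta_0\eta_n)=\zeta_0\big(p_n(\xi_n-\eta_n)+c_{1,n}\psi_n-\partial_t\psi_n\big)-2\operatorname{div}(\eta_n\nabla\zeta_0)+\eta_n\Delta\zeta_0 .$$
By (3.11) and the convergence in $\Omega_r$, this tends to zero in $L^2(T_0,T;H^{-1}(\mathbb R^3))$. Huygens' principle gives $\zeta_0\eta_n\to0$, and hence $\eta_n\to0$, in $L^2(\Omega\times(t_*,T))$.

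By (3.6) and (3.11), $Y_n(t)-\mathcal W(t-T)Y_n(T)\to0$ uniformly on $[t_*,T]$. Expansion in the $e_k$ shows that every free wave satisfies $\|Y(T)\|^2\le C\int_{t_*}^T|\eta|_0^2$. Thus $Y_n(T)\to0$, and (3.13) contradicts $\|Y_n^0\|=1$. ∎

## 6. Some remarks on reconstruction and on the hypotheses

Problem (IP) can be posed as an optimal control problem of tracking type, with the initial state as the control. Theorem 2.2 gives error bounds without a Tikhonov term.

**Corollary 6.1.** *Let $\mathcal K\subset\mathcal D$ be closed in $H\times H\times H$. Assume that any two of its elements fall under one fixed scenario and agree outside $K$. Fix $\varepsilon\in(0,\varepsilon_0]$ and $s\in\{0,2\}$. Given measurements $\widehat\varphi_j\in V_s$ and $\widehat\sigma\in H$, put*
$$\mathcal J:=\sum_{j=0}^2|\varphi(T-j\varepsilon)-\widehat\varphi_j|_s^2+|\sigma(T)-\widehat\sigma|_0^2 .$$
*Suppose that the true initial state belongs to $\mathcal K$ and satisfies $\mathcal J\le\nu^2\le1$. Then $\mathcal J$ has a minimizer in $\mathcal K$. The distance $E$ from any minimizer to the true state is at most $C_\varepsilon\nu$ if $s=2$, and at most $C_\varepsilon\nu^{1/3}$ if $s=0$.*

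*Proof.* The set $\mathcal K$ is compact in $H\times H\times H$, and $\mathcal J$ is continuous on it by Lemma 3.2. Each image of a minimizer differs from the true one by at most $2\nu$. Now apply (2.6). For $s=0$, first use $|\psi|_2\le|\psi|_0^{1/3}|\psi|_3^{2/3}$ and (2.3). ∎

**Remark 6.2 (the inertia is needed).** Take $\alpha=0$, $F\equiv0$, $P\equiv0$, $u_1=u_2=0$ and $\xi_0=0$. This $F$ satisfies (A2), with $F_1=r^2=-F_2$. For $\lambda_k>0$, the Fourier coefficients solve
$$(\tau+\lambda_k^{-1})\psi_k'+\lambda_k\psi_k=\chi\xi_k,\qquad\xi_k'+\lambda_k\xi_k=\chi\lambda_k\psi_k,$$
and the mean values are constant. Testing with $\psi_k$ and $\chi^{-2}\xi_k$ gives $|\psi_k(t)|+|\xi_k(t)|\le Ce^{-c\lambda_kt}|\psi_k(0)|$.

Let $\psi_0=\delta n^{-2}\zeta(x)\cos(nx_1)$, with a fixed nonzero $\zeta\in C_c^\infty(\Omega)$ and a small $\delta>0$. These data are uniformly small in $W$ and have a fixed compact support. They satisfy $|\psi_0|_{-1}\ge cn^{-3}$ and $|\psi_0|_{-N}=O(n^{-N})$ for every $N$. Thus $|\psi(t)|_2+|\xi(t)|_2=O(n^{-N})$ on $[T/2,T]$ for every $N$. No Hölder estimate can hold, even with images at all these times.

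**Remark 6.3 ($\mu_0'$ must be known).** Keep $F$, $P$, $u_1$, $u_2$ as in Remark 6.2, but take $\alpha>0$ and $\tau\ne1$. There is a solution proportional to $e^{z\lambda_kt}e_k$ whenever
$$\tau z+1+\frac1{\lambda_k}\Big(\frac z{\alpha\lambda_kz^2+1}-\frac{\chi^2}{z+1}\Big)=0 .$$
For large $k$, this equation has a real root near $-1/\tau$. Take $\psi_0=\delta\lambda_k^{-1}e_k$. Then $\xi_0=\chi\psi_0/(z+1)$, all initial data are uniformly bounded, and $E\ge c\lambda_k^{-3/2}$. Yet the whole state is exponentially small in $\lambda_k$ at each positive time. So Hölder stability fails in Scenario 1 if $\mu_0'$ is allowed to vary.

**Remark 6.4 (the support condition cannot be dropped from Theorem 2.2).** Put $\omega_k:=(\lambda_k/\alpha)^{1/2}$. By Baire's theorem, there is a dense set of $\varepsilon>0$ for which $\sin(\varepsilon\omega_k)\to0$ along a subsequence. Fix such an $\varepsilon$. In the nonlinear system, perturb an interior point of $\mathcal D$ by a small multiple of
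$$(\eta_0,\psi_0,\xi_0)=\big(-\sin(\omega_kT)e_k,\ \alpha\omega_k\cos(\omega_kT)e_k,\ 0\big),$$
and divide the difference of the solutions by that multiple. These pairs fall under Scenario 1, with $E\ge c>0$ and $X_k(0)\rightharpoonup0$.

The bounds (3.7) hold up to $t=0$, so every limit is a solution on $[0,T]$ with zero initial value, and hence vanishes. As in the proof of Proposition 3.4, $f_k\to0$ in $L^1(0,T;\mathcal Y)$. By (3.6), (3.8) and (3.11), for every $t>0$,
$$B\psi_k(t)=\sin(\omega_k(t-T))e_k+o(1),\qquad\xi_k(t)=o(1)\quad\text{in }H .$$
Along the subsequence, the differences of all images at the positive times $T-j\varepsilon$ thus tend to zero, while $E$ does not.
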